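# Almost Consistent Junction Trees: An Error Bound of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Summary**

Jensen, Lauritzen and Olesen (1990) showed that the normalized potentials of a consistent junction tree are the marginals of its joint system belief. We prove a quantitative form of this theorem. Suppose that every belief universe has at most $c$ nodes and carries a probability table, and that any two tables differ by at most $\varepsilon$ in total variation on their common nodes. Then the tables are within $2c^2\varepsilon$ of the marginals of a single joint system belief on the same tree, whatever the size of the tree and of the state spaces. The order $c^2$ is best possible, even for binary nodes. If the tree is a chain, the best possible order is $c$.

**Key words:** Belief universe, consistency, junction tree, marginal problem, probability propagation, stability, total variation.

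## 1 Introduction

A junction tree replaces one large probability table by many small ones. In the scheme of Lauritzen and Spiegelhalter (1988), as reformulated for HUGIN by Jensen *et al.* (1990), this is justified by Theorem 2 of the latter paper: tables that agree on their overlaps are the marginals of the joint belief that they define.

That agreement on such a structure yields a joint distribution goes back to Vorob'ev (1962) and Kellerer (1964), with a counterpart for databases in Beeri *et al.* (1983). Later work has replaced sums by other operations (Dawid 1992; Lauritzen and Jensen 1997) and probabilities by values in semirings and monoids (Atserias and Kolaitis 2020, 2023). All these results concern exact agreement.

Tables often agree only approximately. They may be estimated from different sets of cases (Berrett and Samworth 2023), perturbed for confidentiality (Barak *et al.* 2007), or produced by an iteration that was stopped early (Savchynskyy and Schmidt 2012). One then wants to know how much they must be changed before the theorem applies.

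There are two standard answers. Adjusting each table to its predecessor loses a factor equal to the radius of the tree. Errors growing with the size of the system also appear in the related quantum results of Kim (2016). Alternatively, as in the smoothing method of Raghavendra and Steurer (2009), one corrects the tables linearly and restores positivity by mixing with the uniform distribution. With $c$ nodes per table and $q$ states per node this loses a factor $q^{O(c)}$. For tables on two nodes the rounding lemma of Altschuler *et al.* (2017) gives a constant loss, and Lee *et al.* (2019) use it in pairwise models. For general $c$ we know of no earlier bound that is independent of both the tree and the state spaces.

We show that, when all pairs of tables nearly agree, the loss is at most $2c^2$. We also construct trees on which it is at least a constant times $c^2$. For chains the worst loss lies between $(c-1)/2$ and $4c$, so the second factor $c$ is caused by branching.

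Section 2 fixes the notation and states the problem. Section 3 constructs a joint belief that may take negative values and then removes these values. Section 4 contains the main theorems. Section 5 treats general state spaces, and Section 6 describes how the results combine with ordinary propagation.

## 2 Definitions and Notation

Let $U$ be a finite set of *nodes*, each with a finite non-empty set of states. For $V\subseteq U$ the set of configurations of $V$ is $\mathrm{Sp}(V)$. A *table* on $V$ is a real function on $\mathrm{Sp}(V)$, and its *total* is the sum of its values. A *probability table* is non-negative and has total one.

### 2.1 Basic operations

For a table $\mu$ on $V$, a function $f$ on $\mathrm{Sp}(V)$ and a set $W\subseteq V$ we write
$$\mu^{\downarrow W}=\sum_{V\setminus W}\mu,\qquad \langle\mu,f\rangle=\sum_x\mu(x)f(x),\qquad \|\mu\|=\tfrac12\sum_x|\mu(x)|.$$
For probability tables, $\|\phi-\psi\|$ is the total variation distance. Marginalization does not increase the norm. If $\mu$ has total zero and $0\le f\le\lambda$, then
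$$|\langle\mu,f\rangle|\le\lambda\|\mu\|. \tag{1}$$
Moreover $\langle\mu,f\rangle=\lambda\|\mu\|$ when $f$ is $\lambda$ times the indicator of $\{\mu>0\}$.

### 2.2 Junction trees

A *junction tree* is a finite tree whose vertices are subsets of $U$, called *belief universes*, such that the universes containing any given node form a non-empty subtree. The collection of universes is $\mathcal C$, and $c$ denotes the largest number of nodes in one of them. The intersections of neighbours are the *separators*, with collection $\mathcal S$. A *chain* is a junction tree that is a path.

Each $V\in\mathcal C$ carries a probability table $\phi_V$. We put
$$d(V,W)=\|\phi_V^{\downarrow V\cap W}-\phi_W^{\downarrow V\cap W}\|,\qquad \varepsilon=\max_{V,W\in\mathcal C}d(V,W).$$
The tree is *consistent* if $\varepsilon=0$. Each separator $S$ is then given the common marginal $\phi_S$, and the *joint system belief* is
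$$\phi_U=\prod_{V\in\mathcal C}\phi_V\Big/\prod_{S\in\mathcal S}\phi_S,$$
with $0/0=0$. Theorem 2 of Jensen *et al.* (1990) states in this normalized setting that $\phi_U^{\downarrow V}=\phi_V$ for every $V\in\mathcal C$.

### 2.3 The repair problem

For arbitrary probability tables $\phi_V$ define
$$\delta=\min_p\ \max_{V\in\mathcal C}\|p^{\downarrow V}-\phi_V\|,$$
where $p$ ranges over the probability tables on $U$. The theorem just quoted gives $\delta=0$ when $\varepsilon=0$, and the triangle inequality gives $\delta\ge\varepsilon/2$. How large can $\delta/\varepsilon$ be?

Three remarks explain this formulation.

a) Propagation alone does not give a good repair. Take the chain of universes $\{X_t,X_{t+1}\}$, $0\le t\le n$, with binary nodes. Let the $t$th table give probability $1/4+t/(2n)$ to $(1,1)$ and the rest to $(0,0)$. Then $\varepsilon=1/(2n)$. For any positive separator potentials, the joint system belief is concentrated on the two constant configurations, and propagation does not change it. After normalization it therefore misses the first or the last table by at least $1/4=n\varepsilon/2$.

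b) Comparing neighbours only is not enough. If one node belongs to every universe of a long chain, its marginal can drift from one end to the other in arbitrarily small steps.

c) We allow universes to contain or equal one another. Adding a private node with a fixed value to each universe makes them the cliques of a triangulated graph. This raises $c$ by one and changes neither $\varepsilon$ nor $\delta$.

## 3 Signed Beliefs

### 3.1 Basic notions

Choose a root of the tree. Let $S_V$ be the separator between $V$ and its parent, with $S_V=\emptyset$ at the root, and put $B_V=V\setminus S_V$. The sets $B_V$ partition $U$. We call $V$ the *home* of the nodes in $B_V$. Such a node occurs only in $V$ and in descendants of $V$. The set
$$H(W)=\{V\in\mathcal C\mid B_V\cap W\ne\emptyset\}$$
of homes of the nodes of $W$ has at most $c$ members. Define
$$\eta_W=2\sum_{V\in H(W)}d(V,W). \tag{2}$$

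### 3.2 Construction

We first solve the repair problem without requiring positivity. Signed joint tables are familiar in the exact marginal problem (see Abramsky and Brandenburger 2011). The device of freezing nodes at a reference state comes from anchored decompositions of functions (Kuo *et al.* 2010).

**Lemma 1** *There is a table $\sigma$ on $U$ with total one such that $\|\sigma^{\downarrow W}-\phi_W\|\le\eta_W$ for all $W\in\mathcal C$.*

**Proof** Fix $z\in\mathrm{Sp}(U)$. For $A\subseteq U$, let $P_A$ be the linear operator on tables on $U$ that moves the mass at $x$ to $(x_A,z_{U\setminus A})$. These operators do not increase the norm, and $P_AP_{A'}=P_{A\cap A'}$. Identify a table on $A$ with the table on $U$ obtained by fixing the remaining nodes at $z$. Marginalization to $A$ is then $P_A$, and $P_\emptyset$ sends every table with total one to the unit mass $1_z$.

Number the universes $V_1,\dots,V_n$ with parents before children. Put $U_j=V_1\cup\dots\cup V_j$, $U_0=\emptyset$ and $Q_j=P_{V_j}-P_{S_{V_j}}$. Note that $U_j\setminus U_{j-1}=B_{V_j}$. For every $W\in\mathcal C$,
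$$Q_jP_W=P_{W\cap U_j}-P_{W\cap U_{j-1}}. \tag{3}$$
Indeed, both sides vanish if $V_j\notin H(W)$. Otherwise $W$ is $V_j$ or one of its descendants, and the junction property gives $W\cap U_j=W\cap V_j$ and $W\cap U_{j-1}=W\cap S_{V_j}$.

Summing (3) gives $P_W=P_\emptyset+\sum_jQ_jP_W$, so $\phi_W=1_z+\sum_jQ_jP_W\phi_W$. Set
$$\sigma=1_z+\sum_jQ_j\phi_{V_j}.$$
This table has total one. Since $Q_j=Q_jP_{V_j}$,
$$P_W\sigma-\phi_W=\sum_{j:\,V_j\in H(W)}Q_jP_{V_j\cap W}(\phi_{V_j}-\phi_W).$$
The $j$th term has norm at most $2d(V_j,W)$. □

### 3.3 Removing negative values

The next step uses the usual duality for marginal problems (compare Strassen 1965) and a collecting pass in which sums are replaced by minima (compare Dawid 1992). What makes it work is that the residual left at $V$ is controlled by the universes meeting $B_V$, however many others lie below $V$.

**Lemma 2** *There is a probability table $p$ on $U$ such that, for all $W\in\mathcal C$,*
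$$\|p^{\downarrow W}-\phi_W\|\le r_W,\qquad\text{where}\quad r_W=\eta_W+\sum_{V\in H(W)}\eta_V.$$

**Proof** Consider pairs $(\lambda,f)$, where $\lambda$ is a probability vector on $\mathcal C$ and each $f_W$ is a function on $\mathrm{Sp}(W)$ with $0\le f_W\le\lambda_W$. These pairs form a compact convex set. By (1),
$$\max_W\big(\|p^{\downarrow W}-\phi_W\|-r_W\big)=\max_{(\lambda,f)}\sum_W\big(\langle p^{\downarrow W}-\phi_W,f_W\rangle-\lambda_Wr_W\big).$$
The sum is affine in $p$ and in $(\lambda,f)$. By the minimax theorem it suffices to prove, for each fixed pair, that
$$\min_x\sum_Wf_W(x_W)\le\sum_W\langle\phi_W,f_W\rangle+\sum_W\lambda_Wr_W. \tag{4}$$

Working from the leaves to the root, define
$$F_V=f_V+\sum_{C\text{ child of }V}G_C,\qquad G_V=\min_{B_V}F_V,\qquad g_V=F_V-G_V.$$
By induction, $F_V$ is the sum of the $f_W$ in the subtree rooted at $V$, minimized over the nodes whose homes are strictly below $V$. At the root, $G_V$ is thus a constant $G$, equal to the left side of (4). Also
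$$\sum_Vg_V=\sum_Wf_W-G. \tag{5}$$

Put $\Lambda_V=\sum_{W:\,V\in H(W)}\lambda_W$. We claim that $0\le g_V\le\Lambda_V$. Take two configurations of $V$ that agree on $S_V$, and extend both below $V$ by a minimizing choice for the first. Only the terms $f_W$ with $W\cap B_V\ne\emptyset$ can differ, each by at most $\lambda_W$. So the value of $F_V$ at the second configuration exceeds that at the first by at most $\Lambda_V$, which proves the claim.

Let $\sigma$ be the table of Lemma 1. From (1) we obtain
$$\langle\sigma^{\downarrow V},g_V\rangle\ge\langle\phi_V,g_V\rangle-\eta_V\Lambda_V\ge-\eta_V\Lambda_V$$
and
$$\langle\sigma^{\downarrow W},f_W\rangle\le\langle\phi_W,f_W\rangle+\lambda_W\eta_W.$$
Pairing (5) with $\sigma$, whose total is one, gives
$$G\le\sum_W\langle\phi_W,f_W\rangle+\sum_W\lambda_W\eta_W+\sum_V\eta_V\Lambda_V.$$
The last two sums add up to $\sum_W\lambda_Wr_W$. This is (4). □

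### 3.4 Removing negative values in a chain

**Lemma 3** *If the tree is a chain, there is a probability table $p$ on $U$ with $\|p^{\downarrow W}-\phi_W\|\le2\eta_W$ for all $W\in\mathcal C$.*

**Proof** Let the chain be $V_1,\dots,V_n$. Put $S_t=V_t\cap V_{t+1}$ and $S_0=S_n=\emptyset$, and let $\sigma_t=\sigma^{\downarrow V_t}$ with $\sigma$ from Lemma 1.

Form a network with vertices $(t,y)$ for $y\in\mathrm{Sp}(S_t)$. Each $x\in\mathrm{Sp}(V_t)$ gives an arc of *layer* $t$ between $(t-1,x_{S_{t-1}})$ and $(t,x_{S_t})$. It carries flow $|\sigma_t(x)|$, forwards if $\sigma_t(x)>0$ and backwards otherwise. The $\sigma_t$ agree on the separators, so this is a flow of value one from level $0$ to level $n$. By flow decomposition (Ford and Fulkerson 1962) there is a random path from level $0$ to level $n$ that uses each arc with probability at most its flow.

Call a layer *clean* if the path uses none of its backward arcs. The path then uses exactly one arc of that layer. Suppose that $s<t$ are clean. Between these two arcs the path stays in levels $s,\dots,t-1$, whose separators all contain $V_s\cap V_t$. The two arcs therefore agree on $V_s\cap V_t$. Hence the arcs of all clean layers have a common extension to a configuration of $U$. Choose one, and let $p$ be its distribution.

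Layer $t$ fails to be clean with probability at most the negative mass of $\sigma_t$. This is at most $\eta_{V_t}$, because $\phi_{V_t}\ge0$. The probability that the layer is clean and its arc is $x$ is at most $\max(\sigma_t(x),0)$. Consequently
$$\|p^{\downarrow V_t}-\phi_{V_t}\|=\sum_x\big(p^{\downarrow V_t}-\phi_{V_t}\big)^+(x)\le\eta_{V_t}+\sum_x(\sigma_t-\phi_{V_t})^+(x)\le2\eta_{V_t}.\qquad\square$$

## 4 Almost Consistent Junction Trees

### 4.1 The upper bounds

**Theorem 1** *Let a junction tree have universes of at most $c$ nodes and probability tables $\phi_V$ with $d(V,W)\le\varepsilon$ for all $V,W\in\mathcal C$. Then the same tree carries consistent probability tables whose joint system belief $\psi_U$ satisfies*
$$\Big\|\sum_{U\setminus V}\psi_U-\phi_V\Big\|\le2c^2\varepsilon\qquad\text{for all }V\in\mathcal C.$$
*If the tree is a chain, $2c^2$ may be replaced by $4c$.*

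**Proof** By (2), $\eta_W\le2c\varepsilon$ for all $W$. If $V$ is the home of some node, then $V\in H(V)$, and so $\eta_V\le2(c-1)\varepsilon$. Thus
$$r_W\le2c\varepsilon+2c(c-1)\varepsilon=2c^2\varepsilon.$$
Take $p$ from Lemma 2, or from Lemma 3 for the statement about chains, and put $\psi_V=p^{\downarrow V}$. These tables are consistent. By the theorem quoted in Section 2.2 they are the marginals of their joint system belief. □

Note: For $\varepsilon=0$ no table is changed, and the statement is the exact theorem. Lemma 2 also localizes the error, since each universe is compared with at most $c$ others and $r_W$ involves at most $c^2$ comparisons.

### 4.2 A chain with linear loss

**Proposition 1** *For every $c\ge2$ there is a chain with universes of $c$ nodes for which $\varepsilon=1/(c-1)$ and $\delta\ge1/2$.*

**Proof** Put $r=c-1$. Take a node $J$ with states $0,\dots,r-1$, and a binary node $A_\beta$ for each binary word $\beta$ of length less than $r$. For a word $\alpha$ of length $r$, write $\alpha|j$ for its prefix of length $j$, and let
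$$V_\alpha=\{J,A_{\alpha|0},\dots,A_{\alpha|r-1}\}.$$
In lexicographic order these universes form a chain. In the table on $V_\alpha$, let $J$ be uniform, let $A_{\alpha|J}=\alpha_{J+1}$, and let the other nodes be zero.

If two distinct words have a longest common prefix of length $j$, their tables differ on the common nodes exactly when $J=j$. Hence $\varepsilon=1/r$. Any fixed configuration of $U$ satisfies $A_{\alpha|J}=\alpha_{J+1}$ for exactly half of the words $\alpha$. So for every $p$ there is an $\alpha$ for which this event has probability at most $1/2$, whereas the table on $V_\alpha$ gives it probability one. □

### 4.3 A tree with quadratic loss

**Theorem 2** *For every integer $k\ge2$ there is a junction tree with binary nodes, universes of at most $8198k$ nodes, and probability tables such that*
$$\varepsilon>0\qquad\text{and}\qquad\delta\ge\frac{k(k-1)}{1664}\,\varepsilon.$$
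*Hence the order $c^2$ in Theorem 1 cannot be improved.*

The tree records all possible runs of a random experiment with $k$ stages. In each stage many nodes are created and gradually discarded at random, and disagreements are introduced on $k-1$ time scales. Any two universes can detect only a bounded number of these disagreements. Nevertheless each scale of each stage contributes to the error at the leaves.

#### 4.3.1 Cells

Put $N=2^k$ and $R=2^{12}$. An *interval* will mean a set of integers $I=(j2^l,(j+1)2^l]\subseteq(0,N]$, where $j,l\ge0$ are integers. An interval of length at least two is *due* at time $\max I+R|I|$. Its proper subintervals of length at least two are due strictly earlier. Intervals due at the same time are therefore disjoint, and they have different lengths.

The *cells at time $t$* are the maximal intervals in $(0,t]$ that are singletons or are due by time $t$. They partition $(0,t]$. If $I$ is a cell at time $t\le N$, the interval of twice its length containing it is not yet due, so $\max I>t-(2R+1)|I|$. There are thus at most $2R+1$ cells of each length, and at most $(2R+1)k$ in all.

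Such partitions are used in the exponential histograms of Datar *et al.* (2002). Braverman *et al.* (2009) keep random representatives of similar cells, as we shall do.

A *left interval* is an interval of length at least two that is the first half of another interval. There are $2^{k-1}-1$ of them. Their right ends are distinct and less than $N$, and their lengths add up to $(k-1)N/2$. A *type* is a pair $\tau=(g,D)$ consisting of a stage $g\in\{1,\dots,k\}$ and a left interval $D$. The number $m$ of types is less than $4^k$, so a set $J$ of $2k$ binary nodes can encode a type.

#### 4.3.2 The tree

Each stage has rounds $t=1,\dots,N$, and every cell of the stage has a node as its *representative*. Round $t$ proceeds as follows.

i) A new binary node $X_t$ is created and represents $\{t\}$. The universe of the round consists of $J$, the nodes retained from earlier stages, and the current representatives.

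ii) For each interval $I$ due at time $t$, a fair coin selects the representative of one of its halves to represent $I$. The other is discarded.

iii) If $t$ is the right end of a left interval $D$, a fair bit is drawn. It is the *twist* of the type $(g,D)$, where $g$ is the current stage.

After round $N$ a point of $(0,N]$ is drawn uniformly. The representative of its cell and the node $X_N$ are *retained*, and the other representatives are discarded. After the last stage comes a final universe consisting of $J$ and the retained nodes. All draws are independent.

The tree has a separate universe, with its own new node, for each round and each sequence of earlier outcomes. It has one final universe, a leaf, for each complete run. Successive universes of a run are neighbours. Discarded nodes never return, so this is a junction tree. Its universes have at most
$$(2R+1)k+1+2k+2k\le8198k$$
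nodes.

#### 4.3.3 The tables

For a universe $V$, let $e_\tau(V)$ be the twist of $\tau$ if it was drawn before $V$, and zero otherwise. Under $\phi_V$, the type $J$ is uniform. Suppose that $J=\tau=(g,D)$, where $D=(a,b]$ has first half $D'$ and second half $D''$. Draw a fair bit $\xi$, and give the nodes of stage $g$ that lie in $V$ the values
$$X_t=\begin{cases}0&\text{if }t\le a,\\ \xi\oplus e_\tau(V)&\text{if }t\in D'',\\ \xi&\text{otherwise,}\end{cases} \tag{6}$$
where $\oplus$ is addition modulo two. Nodes of other stages are zero.

**Lemma 4** *These tables satisfy $\varepsilon\le26/m$.*

**Proof** Fix universes $V,W$ with last common ancestor $Z$, so that $V\cap W\subseteq Z$. It suffices to show that their conditional distributions on $V\cap W$, given $J=\tau$, differ for at most 26 types. They agree when $e_\tau(V)=e_\tau(W)$. By symmetry, we need only show that they differ for at most 13 types with $e_\tau(V)=0$ and $e_\tau(W)=1$.

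Let $\tau=(g,D)$, with $D=(a,b]$, be such a type. Its twist was not drawn before $Z$, so no shared node of stage $g$ was created after round $b$. Since $\xi$ and $\xi\oplus1$ have the same distribution, (6) shows that $V\cap W$ must contain both a node created in $D'$ and a node created in $D''$.

It follows that $Z$ belongs to a round $t_0\in D$ of stage $g$. Two nodes from $D$ cannot both remain once $D$ has a single representative. Nor can both be retained, since $b<N$. Hence $W$ belongs to a round $t_1$ of stage $g$ with
$$b<t_1\le b+R|D|. \tag{7}$$

The numbers $g,t_0,t_1$ are determined by $V$ and $W$. The intervals in question all contain $t_0$, so they are nested, say $D_1\subset\dots\subset D_h$, with right ends $b_1,\dots,b_h$. As $D_i$ is a left interval, $b_{i+1}\ge b_i+|D_i|$. If $h\ge2$, then (7) gives
$$2^{h-2}|D_1|\le|D_{h-1}|\le b_h-b_1<R|D_1|.$$
Therefore $h\le13$. □

#### 4.3.4 Persistence of a disagreement

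Fix a configuration $x$ of *all* nodes of the tree in which $J$ encodes a type $(g,D)$, with $D=(a,b]$. Follow a random run. For $t>a$, the *colour* of the node $X_t$ of stage $g$ is its value in $x$, with the twist of $(g,D)$ added if $t\in D''$. Earlier nodes have no colour. Under (6), all coloured nodes would have the same colour.

For $b\le t\le N$, write $\bar t=t-a$, and let $\mathcal F_t$ be the history up to the end of round $t$ of stage $g$. Let $w_i(t)$ be the total length of the cells at time $t$ whose representatives have colour $i$, and put
$$w(t)=\min\{w_0(t),w_1(t)\}.$$
Colour $i$ is *deficient* at time $t$ if $w_i(t)<\bar t/4$. The time $t$ is *balanced* if neither colour is deficient.

**Lemma 5** *If $s$ is balanced, then $E[w(N)\mid\mathcal F_s]\ge\bar s/8$.*

**Proof** An interval that contains a point greater than $a$ and is due by time $t$ has length at most $(\bar t-1)/R$. We use this repeatedly.

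At most one cell contains both $a$ and $a+1$. Hence
$$w_0(t)+w_1(t)\ge\bar t-\bar t/R.$$
So at most one colour is deficient, and a deficient colour attains the minimum $w(t)$.

An interval $I$ due at time $t+1$ lowers $w_i$ by at most $|I|/2$. The intervals that matter have distinct lengths, each a power of two not exceeding $\bar t/R$. Thus $w_i(t+1)\ge w_i(t)-\bar t/R$. If colour $i$ is deficient at time $t$, it follows that
$$w_{1-i}(t+1)\ge3\bar t/4-2\bar t/R\ge(\bar t+1)/4.$$
Consequently a deficient colour stays deficient until the next balanced time.

We now argue by downward induction on $s$, conditionally on $\mathcal F_s$. For $t\ge s$, let $y_i(t)$ be the part of $w_i(t)$ contributed by representatives created in $(a,s]$. Then $y_i(s)\ge\bar s/4$. The coin for an interval $I$ either leaves $y_i$ unchanged or changes it by $\pm|I|/2$ with equal probabilities. So $y_i$ is a martingale.

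Let $s'=\min\{N,a+9\bar s\}$. Up to time $s'$, only intervals meeting $(a,s]$ and of length at most $9\bar s/R$ affect $y_i$. There are at most $3\bar s/\lambda$ of these of any given length $\lambda$. Summing over powers of two,
$$E\big[(y_i(s')-y_i(s))^2\big]\le\sum_{\lambda\le9\bar s/R}\frac{3\bar s}{\lambda}\cdot\frac{\lambda^2}{4}\le\frac{27\bar s^2}{2R}\le\frac{\bar s^2}{256}.$$
Hence $E|y_i(s')-y_i(s)|\le\bar s/16$ for both colours, and
$$E\min\{y_0(s'),y_1(s')\}\ge\bar s/8. \tag{8}$$
If $s'=N$, this proves the assertion. In particular it starts the induction.

Suppose that $s'=a+9\bar s<N$. At most two of the cells meeting $(a,s]$ extend beyond it. For $t\ge s'$ we therefore have
$$y_i(t)\le\bar s+2\bar t/R\le\bar t/9+2\bar t/R\le\bar t/8. \tag{9}$$
Let $i$ be the colour that is deficient at time $s'$, or $i=0$ if there is none. Let $\rho$ be the first balanced time not before $s'$, or $N$ if there is none.

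If $\rho$ is balanced, the induction hypothesis and (9) give
$$E[w(N)\mid\mathcal F_\rho]\ge\bar\rho/8\ge y_i(\rho).$$
Otherwise $\rho=N$ and colour $i$ is still deficient, so $w(N)=w_i(N)\ge y_i(\rho)$. The colour $i$ is determined by $\mathcal F_{s'}$, and optional stopping yields
$$E[w(N)\mid\mathcal F_{s'}]\ge E[y_i(\rho)\mid\mathcal F_{s'}]=y_i(s').$$
Together with (8), this completes the induction. □

#### 4.3.5 Completion of the argument

**Proof of Theorem 2** Keep $x$ and $\tau=(g,D)$ as in Section 4.3.4. At time $b$ each half of $D$ is a union of cells. Given all outcomes up to that time except the twist, each half has a value of $x$ that is taken by representatives of total length at least $|D|/4$. With probability $1/2$ the twist turns these two values into different colours, and then $b$ is balanced. Lemma 5 gives $E\,w(N)\ge|D|/16$.

Given $\mathcal F_N$, the representative drawn at the end of the stage has the colour opposite to that of $X_N$ with probability at least $w(N)/N$. Both nodes belong to the leaf $L$ of the run, and in that event $\phi_L(x_L)=0$ by (6). Thus
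$$\Pr\{\phi_L(x_L)=0\}\ge\pi(\tau),\qquad\text{where}\quad\pi(\tau)=\frac{|D|}{16N}. \tag{10}$$
Put $\pi=0$ on configurations of $J$ that encode no type, so that (10) holds for every $x$. The average of $\pi$ over the $m$ types is $k(k-1)/(32m)$.

Let $p$ attain the minimum defining $\delta$. For each leaf $L$ it gives probability at most $\delta$ to $\{x\mid\phi_L(x_L)=0\}$. Its marginal on $J$ is within $\delta$ of the uniform distribution on the types. Averaging (10) with respect to $p$ and using (1), we find
$$\delta\ge\langle p^{\downarrow J},\pi\rangle\ge\frac{k(k-1)}{32m}-\delta.$$
Hence $\delta\ge k(k-1)/(64m)$, and Lemma 4 gives the stated inequality. Finally, $\delta>0$ forces $\varepsilon>0$. □

## 5 Extension to General State Spaces

The bounds of Theorem 1 do not involve the number of states, so they survive a passage to the limit.

**Proposition 2** *Let every node have a standard Borel state space, and let every universe have at most $c$ nodes. Suppose that the $\phi_V$ are probability measures whose marginals on each $V\cap W$ differ by at most $\varepsilon$ in total variation. Then some probability measure on $\mathrm{Sp}(U)$ has marginals within $2c^2\varepsilon$ of all the $\phi_V$. For a chain, $2c^2$ may be replaced by $4c$.*

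**Proof** Identify each state space with a Borel subset of $[0,1]$. Round all coordinates down to multiples of $1/n$. This does not increase total variation, and the rounded measures converge weakly to the $\phi_V$. Theorem 1 gives probability measures $p_n$ on $[0,1]^U$ that satisfy the bound for the rounded measures.

By compactness a subsequence of the $p_n$ converges weakly to some $p$. Total variation distance is a supremum over continuous functions with values in $[0,1]$, so the bound passes to the limit. Finally, in each coordinate send every point outside the original state space to a fixed point inside it. This leaves the $\phi_V$ unchanged and does not increase any distance. □

## 6 Use with Ordinary Propagation

For finite state spaces an optimal repair can be computed without handling $\mathrm{Sp}(U)$. Minimize $\max_V\|\psi_V-\phi_V\|$ over probability tables $\psi_V$ that agree on the separators. This is a linear programme of size polynomial in the size of the given tables. In a junction tree, agreement on separators implies consistency. The optimum is therefore $\delta$, and Theorem 1 bounds it in advance.

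The repaired tree can be used for HUGIN propagation in the usual way. Suppose that evidence $E_V:\mathrm{Sp}(V)\to[0,1]$ on one universe has probability $\alpha=\langle\phi_V,E_V\rangle>\delta$. Then the posterior on $V$ from the repaired tree is within $\delta/\alpha$ of the posterior obtained from $\phi_V$ alone. To see this, let $\mu$ be whichever of $\phi_VE_V$ and $\psi_VE_V$ has the larger total, and let $\nu$ be the other. The distance between their normalizations is at most $\sum(\mu-\nu)^+/\sum\mu\le\delta/\alpha$.

## 7 Conclusion

When all pairs of probability tables in a junction tree nearly agree, the tables are nearly the marginals of one joint system belief. The worst possible loss is of order $c^2$ for trees and of order $c$ for chains, independently of the number of universes and of the number of states.

The constant in Theorem 2 is small, and the trees used there have size doubly exponential in $c$. We have not determined the best constant or the smallest trees with quadratic loss. It also remains open whether a repair with the guarantee of Theorem 1 can be obtained by a fixed number of local passes instead of a linear programme.
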